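# A short proof of the semilocal convergence of the k-step Newton method with frozen derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the semilocal convergence theorem of Hernández-Verón, Martínez and Teruel for the $k$-step Newton method with frozen Lipschitz derivative in Banach spaces, with the same domains of existence and uniqueness. The proof rests on one inequality: after the first step, the length travelled plus a fixed multiple of the residual never increases. It needs no majorizing sequence and no system of scalar recurrences.

Of the original restriction on the radius parameter $R$ and the Kantorovich parameter $h$, we use only $hR<1$, which the original proof also requires. We show that this condition cannot simply be omitted.

**Keywords:** Nonlinear equations, iterative methods, frozen derivative, semilocal convergence.

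**Mathematics Subject Classification:** 47H99, 65H10, 65J15.

## 1 Introduction

Boundary value problems and integral equations often lead to an equation $F(x)=0$, where $F:\Omega\subseteq X\to Y$ is Fréchet differentiable, $X$ and $Y$ are Banach spaces, and $\Omega$ is nonempty, open and convex. Newton's method for this equation needs a new derivative at each step. A cheaper process, which goes back to Traub [13], uses each derivative $k\ge1$ times:

$$
x_n^{(0)}=x_n,\qquad x_n^{(j)}=x_n^{(j-1)}-F'(x_n)^{-1}F(x_n^{(j-1)})\quad(1\le j\le k),\qquad x_{n+1}=x_n^{(k)}. \tag{1}
$$

A semilocal study of (1) deduces convergence, and hence the existence of a solution, from conditions on $F$ and on the starting point $x_0$. Hernández-Verón, Martínez and Teruel carried out such a study in [9]. Their proof follows both indices $n$ and $j$, introduces scalar sequences $\beta_n,\eta_n,h_n,S_n$, proves monotonicity properties for them, and sums the resulting bounds.

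Newton-like methods that do not use the derivative at the current point had already been treated by Bartle [2], by Dennis [4, 5] with majorants, and by Potra and Pták [12] with nondiscrete induction. Argyros and George [1] later studied frozen methods under generalized Lipschitz conditions. The shortest earlier technique we know is that of majorants, presented for Newton's method by Ortega [10] and by Ferreira and Svaiter [7]. One runs the method on a scalar quadratic, proves that this second iteration is increasing and bounded, and then compares the two iterations. To reach the theorem of [9] in this way, one must also compare its radius with Kantorovich's.

Our aim is to remove the second iteration altogether. A single induction shows that the length of each step after the first is at most a fixed multiple of the decrease in the residual. The equation that defines the radius in [9] supplies exactly the inequality needed to start this induction.

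Bounding a step by the decrease of a nonnegative function is the idea of Caristi's fixed point theorem [3]. Bounding the displacement by the residual goes back at least to Graves [8]; see also Polyak and Tremba [11]. We borrow these ideas but invoke none of these theorems. Our only tools are Banach's lemma (if $\|I-A\|\le\theta<1$, then $A$ is invertible and $\|A^{-1}\|\le1/(1-\theta)$) and the fundamental theorem of calculus.

Section 2 states the theorem and contains its whole proof. Section 3 examines the restriction on the radius.

## 2 Semilocal convergence

We write $B(x,r)$ for the open ball and work under the conditions of [9]:

- **(C₁)** For some $x_0\in\Omega$, the inverse $\Gamma_0=F'(x_0)^{-1}\in\mathcal L(Y,X)$ exists, with $\|\Gamma_0\|\le\beta$ and $\|\Gamma_0F(x_0)\|\le\eta$.
- **(C₂)** $\|F'(x)-F'(y)\|\le K\|x-y\|$ for all $x,y\in\Omega$.

Here $K>0$, since the uniqueness radius divides by $K$. We also take $\eta>0$. (If $\eta=0$, every iterate equals the solution $x_0$, and the uniqueness argument below is unchanged.)

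Put $h=K\beta\eta$ and consider the equation

$$
t=S(t)\left[1+\frac{h^kt^{k-1}}{(1-ht)(2-h^kt^{k-1})}\right],\qquad S(t)=1+\frac h2\sum_{i=0}^{k-2}(ht)^i, \tag{2}
$$

where the sum is empty for $k=1$.

**Theorem 1.** *Assume (C₁)–(C₂) and fix $k\ge1$. Let $R$ be a positive root of (2) such that $hR<1$ and $B(x_0,R\eta)\subset\Omega$. Then the process (1) is well defined and converges to a solution $x^*$ of $F(x)=0$. All the points $x_n^{(j)}$ and $x^*$ lie in $B(x_0,R\eta)$, and $x^*$ is the only solution in $B\big(x_0,\frac{2}{K\beta}-R\eta\big)\cap\Omega$.*

In [9, Theorems 1 and 6], $R$ is the smallest positive root, and the restriction on it is printed as

$$
\frac{h}{2(1-hR)^2}<1. \tag{3}
$$

The proof there uses (3) in the form $R<(2-\sqrt{2h})/(2h)$, that is, $hR<1-\sqrt{h/2}$; see [9, Lemma 5 and Section 2.2]. Theorem 1 therefore contains that result and assumes less. Read literally, (3) would also admit $hR>1$. Section 3 shows that the statement can then fail, and determines exactly when.

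We prepare the proof with two lemmas, both under the hypotheses of Theorem 1.

### 2.1 A single recurrence relation

Set

$$
G=\Gamma_0F,\qquad L=K\beta,\qquad \rho=R\eta,\qquad c=1-L\rho=1-hR\in(0,1).
$$

The first lemma eliminates $k$. It is the only place where (2) is used.

**Lemma 2.** *The number $\sigma=\eta+\dfrac{L\eta^2}{2c}$ is smaller than $\rho$.*

**Proof.** Let $q=h^kR^{k-1}>0$. Summing the geometric progression, we can write (2) as

$$
R=S(R)\left[1+\frac{q}{c(2-q)}\right],\qquad S(R)=1+\frac{h-q}{2c}\ge1.
$$

If $q>2$, the bracket is negative, because $c(q-2)<q$. Hence $q<2$, and

$$
R>S(R)+\frac q{2c}=1+\frac h{2c}.
$$

Multiplying by $\eta$ gives the claim. □

Replacing $F$ by $G$ changes neither the zeros nor the iterates (a standard normalization, see [6]). We have $G'(x_0)=I$ and $\|G(x_0)\|\le\eta$, and $G'$ is $L$-Lipschitz. Integrating $G'-G'(z)$ along the segment from $x$ to $y$ gives, for $x,y,z\in\Omega$,

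$$
\|G(y)-G(x)-G'(z)(y-x)\|\le\frac L2\big(\|x-z\|+\|y-z\|\big)\|y-x\|. \tag{4}
$$

Number the points of (1) consecutively by $y_{nk+j}=x_n^{(j)}$. Then $y_0=x_0$ and

$$
G(y_m)+G'(y_a)(y_{m+1}-y_m)=0,\qquad a=k\lfloor m/k\rfloor\le m. \tag{5}
$$

Let $\ell_m=\sum_{i<m}\|y_{i+1}-y_i\|$ be the length travelled, so that $\|y_m-y_i\|\le\ell_m-\ell_i$ for $i\le m$.

**Lemma 3.** *For every $m\ge1$, the point $y_m$ is well defined, lies in $\Omega$, and satisfies*

$$
\ell_m+\frac{\|G(y_m)\|}{c}\le\sigma. \tag{6}
$$

**Proof.** Since $y_1=x_0-G(x_0)$, we have $\ell_1\le\eta<\rho$, so $y_1\in\Omega$. By (4) with $x=z=x_0$, we get $\|G(y_1)\|\le L\eta^2/2$. This proves (6) for $m=1$.

Suppose the lemma holds up to $m$. Then $\|I-G'(y_a)\|\le L\ell_a<L\rho<1$. By Banach's lemma $y_{m+1}$ is well defined, and $d=\|y_{m+1}-y_m\|$ satisfies

$$
cd\le(1-L\ell_a)\,d\le\|G(y_m)\|.
$$

With (6), this gives $\ell_{m+1}=\ell_m+d\le\sigma<\rho$. So $y_{m+1}\in\Omega$, and both $y_m$ and $y_{m+1}$ are within distance $\rho-\ell_a$ of $y_a$. Now (4) and (5) yield

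$$
\|G(y_{m+1})\|\le L(\rho-\ell_a)\,d=(1-L\ell_a)\,d-cd\le\|G(y_m)\|-cd.
$$

Thus the first term of (6) grows by $d$, while the second falls by at least $d$. □

### 2.2 Main result

**Proof of Theorem 1.** By Lemmas 2 and 3, $\sup_m\ell_m<\rho$. The sequence $\{y_m\}$ therefore has finite length and converges to a point $x^*$. All the $y_m$ and $x^*$ lie in $B(x_0,\rho)\subset\Omega$. By (4) and (5),

$$
\|G(y_{m+1})\|\le L\rho\,\|y_{m+1}-y_m\|\to0,
$$

so $F(x^*)=0$ by continuity.

Uniqueness follows by the usual argument, as in [9]. Let $z^*\in\Omega$ be a solution with $\|z^*-x_0\|<2/L-\rho$. Then (4) with $z=x_0$ gives

$$
\|z^*-x^*\|\le\frac L2\big(\|x^*-x_0\|+\|z^*-x_0\|\big)\,\|z^*-x^*\|.
$$

The factor multiplying $\|z^*-x^*\|$ on the right is smaller than $1$, so $z^*=x^*$. □

## 3 On the restriction imposed on the radius

This section is not needed for Theorem 1. It deals with the roots satisfying $hR>1$, which the printed inequality (3) admits but the proof in [9] does not cover.

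For such roots the statement can be false. Take $k=1$, $\Omega=X=Y=\mathbb R$, $x_0=0$ and

$$
F(x)=\frac h2x^2-x+1, \tag{7}
$$

so that $\beta=\eta=1$ and $K=h$. For $h=3$, equation (2) reduces to $3t^2-4t-2=0$. Its only positive root is $R=(2+\sqrt{10})/3$, and (3) holds because $3<2(1+\sqrt{10})^2$. Yet $F$ has no real zero.

In fact, (7) has no real zero for any $h>1/2$. So no existence theorem based on (C₁)–(C₂) can hold for such $h$, whatever $k$ and $R$ may be. The only case left is $hR>1$ with $h\le1/2$, which belongs to the classical majorant theory [4, 5]. We include a proof so that every valid case of the printed statement is covered. It uses a quadratic residual bound of the kind found in [7].

**Proposition 4.** *Assume (C₁)–(C₂) with $h\le1/2$, and let $R$ satisfy $hR>1$ and $B(x_0,R\eta)\subset\Omega$. Then (1) is well defined, remains in $B(x_0,R\eta)$, and converges to a solution $x^*$ in that ball. No other solution $z^*\in\Omega$ satisfies $\|z^*-x_0\|<\frac2{K\beta}-R\eta$.*

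**Proof.** Keep the notation $G,L,\rho,y_m,\ell_m,a,d$, and put $w_m=1-L\ell_m$. Now $1/L<\rho$, so $w_m>0$ implies $y_m\in\Omega$. We show by induction that $y_m$ is defined and

$$
w_m>0,\qquad 2L\|G(y_m)\|\le w_m^2.
$$

For $m=0$ this follows from $2h\le1$. If it holds up to $m$, Banach's lemma shows that $y_{m+1}$ is defined and $w_md\le w_ad\le\|G(y_m)\|$. Hence $w_{m+1}=w_m-Ld\ge w_m/2>0$. By (4) and (5),

$$
2L\|G(y_{m+1})\|\le(2w_a-w_m-w_{m+1})\,Ld\le2L\|G(y_m)\|-(w_m^2-w_{m+1}^2)\le w_{m+1}^2.
$$

Thus $\sup_m\ell_m\le1/L<\rho$, and the argument of Section 2.2 applies unchanged. □

## 4 Conclusion

Under the condition $hR<1$ used in [9], the semilocal convergence theorem for the $k$-step method follows from one scalar estimate and one induction. The index $a$ at which the derivative is frozen cancels in the last line of that induction. This is why inner and outer steps need no separate treatment, and the same proof applies when each derivative is taken at the current point or at any earlier point of the sequence.
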